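# On Indicator Constraints under an Integrality Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer solvers accept a value as integral if it lies within a tolerance $\varepsilon$ of an integer. In a bigM formulation, a constraint that is switched on can then be violated by $\varepsilon M$. We determine how far reformulation can reduce this violation when only integrality is relaxed. For $K$ indicator variables and $0<\rho<\varepsilon<1/3$, reducing it to $\rho M$ takes
$$\Theta\left(\frac{K+\log(1/\rho)}{\log(1/\varepsilon)}\right)$$
additional integer variables in the worst case, and they cannot all be binary. The lower bound holds for convex formulations of any size. The upper bound is attained by a linear system of polynomial size that leaves the continuous relaxation unchanged. We also find the order of growth for every bound on the range of the new variables.

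Finally, we show that a disjunction of two closed convex sets has a convex formulation with bounded violation exactly when their Hausdorff distance is finite, and that bigM constants can be replaced by a pure integer system with bounded coefficients of total size $O(K\log\log M+\log M)$.

## 1. Introduction

Many optimization models contain constraints that apply only if a certain discrete decision is taken. We consider problems of the form

$$\begin{aligned} \min\ & c(x,z)\\ \text{subject to } & (x,z)\in\mathcal F\\ & [z_k=j]\implies [g_{k,j}(x)\le 0]\qquad \forall\,k=1,\dots,K,\ \ j=0,1\\ & z\in\{0,1\}^K, \end{aligned}\tag{$P$}$$

where the set $\mathcal F\subseteq\mathbb R^m\times[0,1]^K$ and the functions $g_{k,j}$ are convex. Fixed charges, sequencing decisions and classification with outliers all lead to such models.

Bonami, Lodi, Tramontani and Wiese [4] identify two weaknesses of the usual bigM treatment of $(P)$. Its continuous relaxation is poor, and it becomes unreliable when $1/M$ approaches the tolerances of the solver. Their paper, like most of the literature on disjunctive programming, addresses the first weakness. We address the second one.

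The phenomenon is easy to describe. With the constraint $x\le 10^9z$ and an integrality tolerance of $10^{-5}$, the point $(x,z)=(10^4,10^{-5})$ is accepted, so a closed facility ships ten thousand units. Practitioners call this *trickle flow* [14]. Can a better formulation prevent it, and at what cost? We know of no earlier lower bound for this question.

**Paper Contribution.** We settle the worst-case cost, measured in integer variables, up to an absolute constant factor. Suppose that $g_{k,j}\le M$ on $\mathcal F$, let $0<\rho<\varepsilon<1/3$, and allow additional integer variables of range at most $U$. Put $R=\rho U/\varepsilon$. If $R<1$, no convex formulation can guarantee a violation of at most $\rho M$ in general. If $R\ge1$, the number of additional integer variables that is necessary and sufficient is
$$\Theta\left(\frac{\log(1/\rho)}{\log(1/\varepsilon)}+\frac{K}{\log(2\min\{R,1/\varepsilon\})}\right).$$
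This is Theorem 2. Protecting each indicator separately costs the *product* of $K$ and the first term. The theorem shows that the true cost is a *sum*: precision can be obtained once and shared among unrelated indicators.

For a single disjunction we give nearly matching bounds for every instance (Theorem 1). We also show that the total size of a formulation with small coefficients can be made almost additive (Theorem 4).

**Paper Organization.** Section 2 defines the model and reviews related work. Section 3 treats single disjunctions, and Section 4 contains the main result. Section 5 removes the large coefficients. Section 6 discusses limitations and open questions. Logarithms are to base 2, and all implicit constants are absolute.

## 2. Formulations and Tolerances

**Definition 1** *A* formulation *of $(P)$ with $d$ additional integer variables is a convex set $Q$ of points $(x,z,w,y)\in\mathbb R^m\times[0,1]^K\times\mathbb R^d\times\mathbb R^p$ whose points with integral $(z,w)$ project onto the feasible set of $(P)$. It has* range *at most $U\in\{1,2,\dots,\infty\}$ if, on these points, each $w_i$ stays in an interval of length $U$.*

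There is no restriction on $p$ or on the description of $Q$. Additional binary variables correspond to $U=1$.

**Definition 2** *Let $0<\varepsilon<1/2$. A point of $Q$ is* accepted *if every component of $(z,w)$ is within $\varepsilon$ of an integer. If $v\in\{0,1\}^K$ is the rounding of $z$, the* violation *of the point is $\max_k\max\{g_{k,v_k}(x),0\}$. The* leak *of $Q$ is the supremum of the violation over all accepted points.*

Solvers and solution checkers also tolerate small violations of the constraints [15]. This only enlarges the set of accepted points, so our lower bounds remain valid. For the upper bounds we return to this issue in Observation 2 and in Section 5.

### 2.1. The bigM approach

Let $M>0$ satisfy $g_{k,j}\le M$ on $\mathcal F$. The bigM formulation replaces the implications by
$$g_{k,0}(x)\le Mz_k,\qquad g_{k,1}(x)\le M(1-z_k).\tag{1}$$
The violation of an accepted point is at most $M\|z-v\|_\infty$, so the leak is at most $\varepsilon M$.

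A folklore remedy passes the large factor through intermediate integer variables. It rests on the following rule:
$$\text{if } t \text{ is within }\varepsilon\text{ of an integer},\ N\in\mathbb Z\text{ and }|t-N|<1-\varepsilon,\text{ then }|t-N|\le\varepsilon.\tag{2}$$
For $\varepsilon<1/3$ put $\beta:=\lceil1/\varepsilon\rceil-2$, so that $\beta\ge2$ and $\beta\varepsilon<1-\varepsilon$. If $\beta z_k,\beta^2z_k,\dots,\beta^rz_k$ are declared integer, then repeated use of (2) gives
$$|z_k-v_k|\le\varepsilon\beta^{-r}.\tag{3}$$
We call this device a *chain*. One chain per indicator achieves leak $\rho M$ with $K\lceil\log(\varepsilon/\rho)/\log\beta\rceil$ additional integer variables.

Other remedies leave the framework of Definitions 1 and 2. One can branch directly on the implications, or use nonconvex constraints such as $z_kg_{k,1}(x)\le0$; see Belotti et al. [2]. One can also change the arithmetic of the solver [8,18]. The difference between exact feasibility and feasibility within tolerances has recently been examined for infeasible subsystems [9].

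### 2.2. The disjunctive approach

The convex hull formulations of Balas [1] and of Ceria and Soares [5] give the best possible relaxation of a single disjunction. Their auxiliary continuous variables can sometimes be eliminated [4,21], but not always at polynomial cost [7]. Lower bounds on the number of *integer* variables are known for formulations of restricted size [6,11] and, through a parity argument, for convex formulations of any size [16]. All of these results assume exact integrality.

The same is true of representability theory. Jeroslow and Lowe [12] showed that rational linear formulations require a common recession structure of the terms. Lubin, Vielma and Zadik [16] proved that nonlinear convex formulations can represent every finite union of closed convex sets. We will see that this additional power does not survive a positive tolerance.

## 3. Limiting the leak: single disjunctions

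Our lower bounds use the averaging argument of Dirichlet and Blichfeldt [3].

**Lemma 1** *Let $\Omega$ be a space of finite measure $|\Omega|$ and let $\psi:\Omega\to\mathbb R^d$ be measurable. There is a set $A\subseteq\Omega$ with $|A|\ge\varepsilon^d|\Omega|$ such that, for all $\omega,\omega'\in A$, every component of $\psi(\omega)-\psi(\omega')$ is within $\varepsilon$ of an integer.*

*Proof.* For $\theta$ uniform in $[0,1)^d$, the set $\psi^{-1}(\theta+[0,\varepsilon]^d+\mathbb Z^d)$ has expected measure $\varepsilon^d|\Omega|$. □

Let $S_0,S_1\subseteq\mathbb R^m$ be non-empty closed convex sets, and consider the feasible set $\Gamma=(S_0\times\{0\})\cup(S_1\times\{1\})$. We measure violations by the Euclidean distances $g_{1,j}(x)=\operatorname{dist}(x,S_j)$. Let $H\in[0,\infty]$ be the Hausdorff distance between $S_0$ and $S_1$. It is the smallest valid constant in (1).

**Theorem 1** *Every formulation of $\Gamma$ with $d$ additional integer variables has leak at least $\varepsilon^{d+1}H$. If its range is at most $U<\infty$, its leak is at least $\varepsilon H/U$. If $\varepsilon\ge1/3$, its leak is at least $H/3$. Conversely, if $\varepsilon<1/3$ and $H<\infty$, some formulation with $d$ additional integer variables has leak at most $\varepsilon\beta^{-d}H$.*

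*Proof.* Take $x^1\in S_1$, let $x^0$ be the nearest point of $S_0$, and put $D=\|x^1-x^0\|$. Extend $(x^j,j)$ to a point $p^j\in Q$ with integral $w$-part $w^j$. For $0\le t\le\varepsilon$, the point $(1-t)p^0+tp^1$ lies in $Q$, has $z=t$, and has its $x$-part at distance $tD$ from $S_0$. It is accepted whenever all components of $t(w^1-w^0)$ are within $\varepsilon$ of integers.

This holds for $t=\varepsilon/U$, and for $t=1/3$ if $\varepsilon\ge1/3$. By Lemma 1 with $\Omega=[0,\varepsilon]$, it also holds for all nonnegative differences of a set of measure, and hence of diameter, at least $\varepsilon^{d+1}$. Taking the supremum over $x^1$, and exchanging the roles of the two sets, proves the lower bounds. The upper bound follows from (1) with $M=H$ and from (3). □

In particular, no formulation whose integer variables are all binary has a smaller leak than the best bigM formulation. This includes the convex hull formulation.

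**Corollary 1** *For every $0<\varepsilon<1/2$, the set $\Gamma$ has a formulation with finite leak if and only if $H<\infty$.*

For polyhedra, $H<\infty$ means that the recession cones coincide. Thus the condition of Jeroslow and Lowe reappears for arbitrary convex formulations.

**Example 1** *Let $S_0=\{0\}$, $S_1=[0,10^9]$ and $\varepsilon=10^{-5}$. With any number of binary variables the leak is at least $10^4$. The best leak is about $10^{-1}$ with one additional general integer variable, and about $10^{-6}$ with two. For $S_1=[0,\infty)$, every formulation has infinite leak.*

## 4. Limiting the leak: many disjunctions

Let $d^*(K,\varepsilon,\rho,U)$ be the least $d$ with the following property: every problem $(P)$ with $K$ indicators and $g_{k,j}\le M$ on $\mathcal F$ has a formulation with at most $d$ additional integer variables, range at most $U$, and leak at most $\rho M$.

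**Theorem 2** *Let $K\ge1$, $0<\rho<\varepsilon<1/3$ and $R=\rho U/\varepsilon$. If $R<1$, then $d^*=\infty$. If $R\ge1$, then*
$$\frac\Phi3\le d^*\le C\,\Phi,\qquad\text{where}\quad \Phi:=\frac{\log(1/\rho)}{\log(1/\varepsilon)}+\frac{K}{\log(2\min\{R,1/\varepsilon\})}$$
*and $C$ is an absolute constant. The upper bound is obtained by appending to (1) a linear system with $O(K\log(1/\rho))$ variables and constraints. This system depends only on $K,\varepsilon,\rho,U$ and does not change the projection of the continuous relaxation onto $(x,z)$.*

The same system can be appended to any formulation that implies (1), such as a convex hull formulation. We prove the lower bound first.

### 4.1. Lower bounds

Consider the instance with $x\in[0,1]^K$, $g_{k,0}(x)=x_k$, $g_{k,1}(x)=1-x_k$ and $M=1$.

**Lemma 2** *Let $0<\rho<\varepsilon<1/3$. If a formulation of this instance has $d$ additional integer variables, range at most $U$ and leak at most $\rho$, then*
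$$\text{(a) }\ \rho\ge\varepsilon^{d+1},\qquad\text{(b) }\ 2^K\le\varepsilon^{-d},\qquad\text{(c) }\ R\ge1\ \text{ and }\ 2^K\le(R+1)^d.$$
*If $K\ge2$, then also* (d) $8\rho^2\ge\varepsilon^{d+2}$.

*Proof.* For $v\in\{0,1\}^K$, extend the feasible point $(v,v)$ to $p^v\in Q$ with integral $w$-part $w^v$. Call a vector $\alpha$ indexed by $\{0,1\}^K$ a *move* if its entries sum to zero, at most one entry is negative, and $\|\alpha\|_\infty\le\varepsilon$. Call it *hidden* if all components of $\sum_v\alpha_vw^v$ are within $\varepsilon$ of integers.

Suppose that a hidden move has its negative entry at $\bar v$. Then $p^{\bar v}+\sum_v\alpha_vp^v$ is a convex combination of the points $p^v$. It is accepted, and its $z$-part rounds to $\bar v$. Every $v\ne\bar v$ differs from $\bar v$ in some coordinate, where the violation is at least $\alpha_v$. Hence
$$\text{all entries of a hidden move are at most }\rho.\tag{4}$$

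(a) Fix $v\ne v'$ and apply Lemma 1 to $t\mapsto t(w^v-w^{v'})$ on $[0,\varepsilon]$. By (4), the resulting set has diameter at most $\rho$.

(b) Apply Lemma 1 to $v\mapsto\varepsilon w^v$, with the counting measure on $\{0,1\}^K$. Two distinct elements of $A$ would give a hidden move with entries $\pm\varepsilon$, contradicting (4). Thus $\varepsilon^d2^K\le1$.

(c) For $v\ne v'$, the move with entries $\pm t$ at $v,v'$ is hidden whenever $0\le t\le\varepsilon$ and $t\|w^v-w^{v'}\|_\infty\le\varepsilon$. Since $\rho<\varepsilon$, (4) gives $\|w^v-w^{v'}\|_\infty\ge\varepsilon/\rho$. Thus $R\ge1$. A cube of side $U$ contains at most $(R+1)^d$ points with this separation.

(d) Fix three vectors $v^1,v^2,v^3$. Let $\Omega=\{\lambda\in\mathbb R^3_+:\sum_i\lambda_i=\varepsilon\}$, with area measured in the coordinates $(\lambda_1,\lambda_2)$, so that $|\Omega|=\varepsilon^2/2$. Apply Lemma 1 to $\lambda\mapsto\sum_i\lambda_iw^{v^i}$. A difference $\alpha$ of two points of $A$ has three entries that sum to zero, so $\alpha$ or $-\alpha$ is a hidden move. By (4), $\|\alpha\|_\infty\le2\rho$. Therefore $\varepsilon^{d+2}/2\le|A|\le4\rho^2$. □

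By (b) we have $d\ge1$, so by (a) the first term of $\Phi$ is at most $d+1\le2d$. By (b) and (c) the second term is at most $d$. This proves the lower bounds in Theorem 2.

**Observation 1** *Lemma 2 also holds for $2K$ ordinary fixed-charge constraints $[z_k=0]\Rightarrow[x_k\le0]$ with $x\in[0,1]^{2K}$. It suffices to use the feasible points $x=z=(v,\mathbf 1-v)$ in the proof.*

### 4.2. Guards

Our construction declares a few linearized polynomials in $z$ to be integer. We use the linearization of Sherali and Adams [20].

Let $\mathcal S$ be a family of subsets of $\{1,\dots,K\}$ that contains the singletons and is closed under taking subsets. Introduce variables $y_S$ for $S\in\mathcal S$, with $y_\emptyset=1$ and $y_{\{k\}}=z_k$. A function on $\{0,1\}^K$ is *admissible* if its multilinear expansion has the form $f=\sum_{S\in\mathcal S}f_S\prod_{k\in S}z_k$. In that case we write $L(f)=\sum_Sf_Sy_S$. We impose
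$$L\Big(\prod_{k\in I}z_k\prod_{k\in S\setminus I}(1-z_k)\Big)\ge0\qquad\forall\,I\subseteq S\in\mathcal S.\tag{5}$$
For each $S\in\mathcal S$, these constraints say that $L$ acts on functions of $(z_k)_{k\in S}$ as the expectation under a probability distribution.

**Definition 3** *A* guard *consists of (5) and a list of integer-valued admissible functions $f$. Each of them is given an integer variable $w_f$ and the constraint $w_f=L(f)$.*

For every $z\in[0,1]^K$, the choice $y_S=\prod_{k\in S}z_k$ satisfies (5). If $z$ is binary, it gives $w_f=f(z)\in\mathbb Z$. Thus a guard changes neither the feasible set nor the continuous relaxation in the space of $(x,z)$.

At an accepted point with rounding $v$ we write
$$u_k:=|z_k-v_k|,\qquad \Delta f:=L(f)-f(v).$$
We say that $f$ is *pinned* if $|\Delta f|\le\varepsilon$. By (2), a listed function is pinned as soon as $|\Delta f|<1-\varepsilon$. In view of (1), the upper bound in Theorem 2 follows from the next statement.

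**Proposition 1** *Under the assumptions of Theorem 2 and with $R\ge1$, there is a guard that forces $u_k\le\rho$ for all $k$ at every accepted point. It lists $O(\Phi)$ functions, all with values in $[0,U]$, and has $O(K\log(1/\rho))$ variables and constraints.*

The idea is to encode a block of indicators as a point of a parabola. Since that point is extreme, accuracy in its two coordinates implies accuracy in all the indicators. Encodings of this kind underlie the hardness proofs of Pardalos and Vavasis [19] and Matsui [17]. We need a quantitative version.

Consider a *block* of $n$ indicators, renamed $z_0,\dots,z_{n-1}$, all of whose pairs belong to $\mathcal S$. Define
$$\tau_j:=\sum_{i=j}^{n-1}4^{j-i}z_i\in[0,4/3),\qquad\sigma_j:=\sum_{i=j}^{n-1}16^{j-i}u_i .$$

**Lemma 3** *At every accepted point,*
$$\tfrac13\sigma_j\le\Delta(\tau_j^2)-2\tau_j(v)\,\Delta\tau_j\le\tfrac53\sigma_j .$$
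*In particular, if $|\Delta\tau_j|\le\eta$ and $|\Delta(\tau_j^2)|\le\eta$, then $\sigma_j\le11\eta$.*

*Proof.* The middle expression equals $L((\tau_j-\tau_j(v))^2)$. Let $e_i$ be the function $z_i$ if $v_i=0$, and $1-z_i$ otherwise. Then $\tau_j-\tau_j(v)=\sum_{i\ge j}\pm4^{j-i}e_i$. Moreover, $L(e_i^2)=u_i$, and $0\le L(e_ie_l)\le u_i$ by (5). The diagonal terms of the square contribute $\sigma_j$. The other terms contribute, in absolute value, at most
$$2\sum_{i\ge j}\sum_{l>i}4^{2j-i-l}u_i\le\tfrac23\sigma_j.$$
The last claim follows from $3(1+8/3)=11$. □

### 4.3. Guarding one block

In this subsection we assume $\varepsilon\le2^{-12}$ and put $a:=\lfloor\frac18\log(1/\varepsilon)\rfloor$. Thus $a\ge1$ and $4^a\le\varepsilon^{-1/4}$.

We first pin large multiples of $\tau_0$ and $\tau_0^2$. We then pass this accuracy along the block without increasing the range. The refinement by a few digits at a time is reminiscent of phase estimation [13].

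A *ladder of height $h$* for a function $\varphi$ is a sequence $f_{-1}=0,f_0,\dots,f_h=4^h\varphi$ of integer-valued admissible functions with values in $[0,2\cdot4^h]$. It is *steady* at a point if
$$|\Delta(f_r-4f_{r-1})|\le9\sqrt\varepsilon\qquad\text{for } r=0,\dots,h.$$

**Lemma 4** *Let $h\ge2n-2$ and $1\le s\le a$ be integers, and fix ladders of height $h$ for $\tau_0$ and $\tau_0^2$. One can list at most $2(h/a+n/s+1)$ functions, with values in $[0,2\cdot4^h]$, so that every accepted point at which both ladders are steady satisfies*
$$u_i\le16^s\,4^{-h}\varepsilon\qquad\text{for } i=0,\dots,n-1.$$

*Proof.* From each ladder, list $f_h,f_{h-a},f_{h-2a},\dots$ as long as the index is nonnegative. In addition, list $4^h\tau_j$ and $4^h\tau_j^2$ for the positive multiples $j<n$ of $s$. These are integer-valued because $h\ge2n-2$.

Steadiness gives $|\Delta f_r|\le4|\Delta f_{r-1}|+9\sqrt\varepsilon$. Hence, if $f_r$ is pinned and $r<r'\le r+a$, then
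$$|\Delta f_{r'}|\le4^a(\varepsilon+3\sqrt\varepsilon)\le4\varepsilon^{1/4}\le\tfrac12 .$$
Starting from $f_{-1}=0$, we find that all listed members of the ladders are pinned. With $\eta:=4^{-h}\varepsilon$, this proves the case $j=0$ of
$$|\Delta\tau_j|\le\eta,\qquad|\Delta(\tau_j^2)|\le\eta.\tag{6}$$

Suppose that (6) holds for $j$. By Lemma 3, $\sigma_j\le11\eta$. Therefore $u_i\le11\cdot16^{s-1}\eta\le16^s\eta$ for all indices $i$ of the block with $j\le i<j+s$.

It remains to prove (6) for $j+s$ when $j+s<n$. From $\tau_{j+s}=4^s(\tau_j-\sum_{i=j}^{j+s-1}4^{j-i}z_i)$ we obtain
$$|\Delta\tau_{j+s}|\le4^s(\eta+4^{s-1}\sigma_j)\le3\cdot16^s\eta .$$
Since $\sigma_{j+s}\le16^s\sigma_j$, Lemma 3 gives
$$|\Delta(\tau_{j+s}^2)|\le\tfrac53\sigma_{j+s}+\tfrac83|\Delta\tau_{j+s}|\le27\cdot16^s\eta .$$
Thus the listed functions $4^h\tau_{j+s}$ and $4^h\tau_{j+s}^2$ deviate by at most $27\cdot16^s\varepsilon\le27\sqrt\varepsilon<1/2$. They are therefore pinned, which is (6) for $j+s$. □

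Steadiness is not automatic. A digit of $\tau_0^2$ depends on many indicators, and their errors may add up. For short blocks we prevent this with an error-correcting code, obtained by the Gilbert–Varshamov argument [10].

**Lemma 5** *Suppose that the whole block belongs to $\mathcal S$ and that $h\ge2n-2$. One can list $O(1+n/a)$ functions with values in $\{0,1\}$ so that the ladders $f_r=\lfloor4^r\varphi\rfloor$, $0\le r\le h$, for $\varphi\in\{\tau_0,\tau_0^2\}$ are steady at every accepted point.*

*Proof.* Put $\delta=\sqrt\varepsilon$. The number of vectors in $\{0,1\}^n$ of weight less than $\delta n$ is at most $\delta^{-\delta n}(1+\delta)^n\le e^{\theta n}$, where $\theta=\delta(1+\ln(1/\delta))=O(1/a)$.

Choose $b=\lfloor8\theta n\rfloor+1$ parity functions of the block independently and uniformly. By Hoeffding's inequality, a fixed nonzero vector has fewer than $b/4$ odd parities with probability at most $e^{-b/8}<e^{-\theta n}$. Hence there is a choice for which any two distinct vectors differ in at least $\delta n$ coordinates or in at least $b/4$ parities. We list these $b$ functions.

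At an accepted point, $L$ is the expectation under a distribution $\mu$ on $\{0,1\}^n$. Each coordinate and each listed parity has mean within $\varepsilon$ of 0 or 1. Two independent samples from $\mu$ therefore disagree on it with probability at most $2\varepsilon$. By Markov's inequality, the samples are distinct with probability at most $2\varepsilon/\delta+8\varepsilon\le3\sqrt\varepsilon$.

It follows that some vector has mass at least $\sum_\omega\mu(\omega)^2\ge1-3\sqrt\varepsilon$. This vector agrees with $v$ on the block, because all $u_i\le\varepsilon$. Finally, $f_r-4f_{r-1}$ takes values in $\{0,1,2,3\}$, so it deviates by at most $9\sqrt\varepsilon$. □

Lemma 5 uses $2^n$ continuous variables. We therefore apply it only to sub-blocks of logarithmic length. The accuracy gained there is enough to make a quadratic ladder steady on the whole block.

**Lemma 6** *Let $h\ge\max\{2,2n-2\}$ and $1\le s\le a$ be integers. A block of $n$ indicators has a guard that forces $u_i\le16^s4^{-h}\varepsilon$ for all $i$. It lists $O(h/a+n/s+1)$ functions with values in $[0,2\cdot4^h]$, and its system (5) has $O(n^2)$ variables and constraints.*

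*Proof.* Put all pairs of the block into $\mathcal S$. We first enforce
$$u_i\le\sqrt\varepsilon/n\qquad\text{for all }i.\tag{7}$$
If $n\le\varepsilon^{-1/2}$, this holds at every accepted point. Otherwise let $h_1=\lceil\log_4n\rceil$, so that $2a\le h_1\le n\le h$. Split the block into $O(n/h_1)$ sub-blocks of length at most $h_1/2+1$, and put each sub-block and its subsets into $\mathcal S$.

Apply Lemmas 5 and 4 to each sub-block, with $h_1$ in place of $h$ and $a$ in place of $s$. This gives $u_i\le16^a4^{-h_1}\varepsilon\le\sqrt\varepsilon/n$. Each sub-block needs $O(h_1/a)$ listed functions and at most $3^{h_1/2+1}=O(n)$ constraints (5). In total, (7) costs $O(n/a)$ functions and $O(n^2)$ constraints.

Now take the following ladders for $\tau_0$ and $\tau_0^2$, where the indices $i,l$ range over the whole block:
$$f_r=\sum_{i\le r}4^{r-i}z_i\qquad\text{and}\qquad f_r=\sum_{i+l\le r}4^{r-i-l}z_iz_l .$$
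In both cases $f_r-4f_{r-1}$ is a sum of at most $n$ monomials of degree at most two. By (5), $|\Delta(z_iz_l)|\le u_i+u_l$. Hence (7) makes both ladders steady, and Lemma 4 completes the proof. □

### 4.4. Guarding all indicators

*Proof of Proposition 1.* We distinguish two cases.

*Case 1: $\varepsilon\le2^{-12}$ and $R\ge128$.* Here we do not use that $U$ is an integer. Put
$$s=\min\{a,\lfloor\log_{16}(R/8)\rfloor\}=\Theta(\log(2\min\{R,1/\varepsilon\})),$$
and let $h$ be the least integer with $16^s4^{-h}\varepsilon\le\rho$. Then $h>2s$, $h=O(\log(1/\rho))$, and
$$2\cdot4^h<8\cdot16^s\varepsilon/\rho\le U.$$
Split the indicators into at most $2K/h+1$ blocks of length at most $h/2+1$, and apply Lemma 6 to each block. The number of listed functions is
$$O\big((K/h+1)(h/a+1)+K/s\big)=O(K/s+h/a+1)=O(\Phi).$$
The total number of variables and constraints is $O(Kh)$.

*Case 2: $\varepsilon>2^{-12}$ or $R<128$.* Now $K=O(\Phi)$, so we may use $O(K+\log(1/\rho)/\log(1/\varepsilon))$ functions. Decrease $U$ to $\lceil\varepsilon/\rho\rceil$ and put $U_i=\lceil U/2^i\rceil$. We first enforce
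$$U_{18}\,u_k\le\varepsilon\qquad\text{for all }k.\tag{8}$$
This is automatic if $U\le2^{18}$. Otherwise take the guard of Case 1 for
$$\varepsilon'=2^{-11}\varepsilon,\qquad U'=2^{-11}U,\qquad\rho'=128\varepsilon/U<\varepsilon'.$$
For each of its functions $f$, and for each $f=z_k$, list also $2f,4f,\dots,2^{11}f$. Since $2\varepsilon<1-\varepsilon$, rule (2) shows that $L(f)$ is within $\varepsilon'$ of an integer at every accepted point. Hence $u_k\le\rho'$, which implies (8). As $1/\rho'\le2/\rho$, the number of functions and the size are within the required bounds.

Finally, list $U_iz_k$ for all $k$ and $i=17,\dots,0$. Since $U_i\le2U_{i+1}$, these functions are pinned one after the other, starting from (8). The last one gives $u_k\le\varepsilon/U\le\rho$. □

This completes the proof of Theorem 2.

**Observation 2** *Guards can also absorb a feasibility tolerance. Let $\varepsilon<1/9$ and $R\ge3$, and suppose that each constraint of the guard may be violated by $\varepsilon$ times the sum of the absolute values of its coefficients. Build the guard for tolerance $3\varepsilon$. Treat $y_{\{k\}}$ as a continuous variable, linked by $z_k=y_{\{k\}}$, and use it in place of $z_k$ in (1). Then substitute $y_S=y'_S/\Lambda$ for $S\neq\emptyset$.*

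*As $\Lambda\to\infty$, the permitted violation of (5) tends to zero, and that of the equations for $z_k$ and $w_f$ tends to $\varepsilon$. Since (5) defines a non-empty polytope, for large $\Lambda$ the vector $y$ is arbitrarily close to an exact solution of (5) that is accepted with tolerance $3\varepsilon$. Thus $|y_{\{k\}}-v_k|\le2\rho$.*

**Example 2** *Consider a job shop with $N$ operations, positive integer processing times and $K$ sequencing variables. Suppose the bigM model is guarded so that its leak is below $1/N$. Along a path or cycle of precedence constraints, the violations then add up to less than one. Hence the rounded sequence is acyclic, and its true makespan exceeds the reported one by less than one. An accepted point whose value is at most the true optimum therefore gives an exactly optimal sequence. For $\varepsilon<1/3$, this takes $O(1+(K+\log(NM))/\log(1/\varepsilon))$ additional integer variables.*

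### 4.5. One chain or two

By Theorem 1, a single indicator essentially needs one chain. Two indicators turn out to need two chains, and no larger number of indicators needs more, up to a cost that is independent of $\rho$.

**Theorem 3** *For $K\ge2$ and $0<\rho<\varepsilon<1/3$,*
$$\frac{2\log(1/\rho)}{\log(1/\varepsilon)}-4\ \le\ d^*(K,\varepsilon,\rho,\infty)\ \le\ \frac{2\log(1/\rho)}{\log\beta}+O\Big(1+\frac K{\log(1/\varepsilon)}\Big).$$

*Proof.* The lower bound follows from Lemma 2(d) and $\log(1/\varepsilon)>3/2$.

For the upper bound, Proposition 1 enforces $u_k\le\rho_0:=\varepsilon/(4\cdot16^K)$ with $O(1+K/\log(1/\varepsilon))$ functions. Add all pairs to $\mathcal S$ and regard all indicators as one block. For $\varphi\in\{\tau_0,\tau_0^2\}$ we have $|\Delta\varphi|\le2(4/3)^2\rho_0\le4\rho_0$, so the integer-valued function $16^K\varphi$ is pinned.

List $\beta^i16^K\varphi$ for $i=1,\dots,r$, where $r=\lceil\log(1/\rho)/\log\beta\rceil$. By (2), all these functions are pinned. Lemma 3 now gives
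$$u_k\le16^{K-1}\sigma_0\le16^{K-1}\cdot11\varepsilon\,16^{-K}\beta^{-r}\le\rho.\qquad\square$$

## 5. Removing the Large Coefficients

Guards minimize the number of integer variables, but they contain large coefficients and many continuous variables. We now count all variables and constraints, and require small coefficients. Separate chains would have total size $\Theta(K\log M)$.

**Theorem 4** *Let $K,h\ge1$ be integers. There is a linear system with $O(K\log(2\min\{K,h\})+h)$ variables and constraints, whose variables include $z$, $Z=(Z_1,\dots,Z_K)$ and $W$, with the following properties.*

1. *Every constraint has integer coefficients whose absolute values sum to at most 41, and right-hand side 0 or 1.*
2. *Every $z\in\{0,1\}^K$ extends to an integer solution. Every integer solution has $z\in\{0,1\}^K$, $W=4^h$ and $Z=4^hz$.*

*Proof.* For a block of length $n$, consider the following system $D(W,Z)$, where $T_n=Y_n=0$ and $j=0,\dots,n-1$:
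$$\begin{aligned}4T_j&=4Z_j+T_{j+1}, &\qquad 0&\le3X_j\le4Z_j,\\ 16Y_j&=16Z_j+8X_j+Y_{j+1}, &0&\le3(T_{j+1}-X_j)\le4(W-Z_j).\end{aligned}$$
Fix $W>0$ and $v\in\{0,1\}^n$, and write $t_j=\tau_j(v)$, with $t_n=0$. If $Z=Wv$, backward induction shows that the system has the unique solution
$$T_j=Wt_j,\qquad X_j=Wv_jt_{j+1},\qquad Y_j=Wt_j^2 .$$
This solution is integral when $16^{n-1}$ divides $W$.

Conversely, we claim that $T_0=Wt_0$ and $Y_0=Wt_0^2$ force $Z=Wv$. Put $V_j=Y_j-2t_jT_j+Wt_j^2$. Using $t_j=v_j+t_{j+1}/4$, we find
$$V_j-\frac{V_{j+1}}{16}=\begin{cases}Z_j+\frac12(X_j-t_{j+1}Z_j)&\text{if }v_j=0,\\[2pt] W-Z_j+\frac12\big(t_{j+1}(W-Z_j)-(T_{j+1}-X_j)\big)&\text{if }v_j=1.\end{cases}$$
The inequalities of the system imply $0\le Z_j\le W$. Together with $0\le t_{j+1}\le4/3$, they show that the right-hand side is at least $\frac13|Z_j-Wv_j|$ in both cases. Since $V_0=V_n=0$, summing with weights $16^{-j}$ proves the claim.

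We now build the system in rounds. Start with $0\le z\le1$, $W=1$ and $Z=z$. Suppose that integrality already forces $W=4^\ell$ and $Z=Wz$, and let $\ell'>\ell$. Split the indicators into blocks of length $n=\lfloor\ell/2\rfloor+1$, the last one possibly shorter. Introduce new variables $W'$ and $Z'$. For each block impose $D(W,Z)$ and a primed copy $D(W',Z')$, and link them by
$$W'=4^{\ell'-\ell}W,\qquad T'_0=4^{\ell'-\ell}T_0,\qquad Y'_0=4^{\ell'-\ell}Y_0 .$$
Each link is written as a sequence of $\ell'-\ell$ equations that multiply by 4. The first copy of $D$ determines $T_0$ and $Y_0$. By the claim, the second copy forces $Z'=4^{\ell'}z$. All new variables take integer values. The round has size $O(K+\lceil K/n\rceil(\ell'-\ell))$.

While $\ell<\min\{2K,h\}$, take $\ell'=\min\{h,\max\{1,2\ell\}\}$. Then $n\le K$ and $\ell'-\ell\le2n$, so the round has size $O(K)$. There are $O(\log(2\min\{K,h\}))$ such rounds. If afterwards $\ell<h$, then $\ell\ge2K$ and there is a single block. One last round with $\ell'=h$ has size $O(K+h)$. □

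**Corollary 2** *Let $M\ge16$, $g_{k,j}\le M$ on $\mathcal F$, and $h=\lceil\log_4M\rceil$. Declare all variables of the system of Theorem 4 integer, and replace the implications of $(P)$ by*
$$g_{k,0}(x)\le Z_k,\qquad g_{k,1}(x)\le W-Z_k .$$
*This gives a formulation with $O(K\log\log M+\log M)$ additional variables and constraints. For $\varepsilon\le1/100$ its leak is at most $2\varepsilon$, even if each constraint of that system may be violated by $\varepsilon$ times the sum of the absolute values of its coefficients.*

*Proof.* Validity follows from $4^h\ge M$. After rounding an accepted point, each constraint of the system is violated by at most $82\varepsilon<1$. Since the data are integral, it holds exactly. Hence $Z_k$ and $W$ are within $\varepsilon$ of $4^hv_k$ and $4^h$, respectively. □

For fixed $\varepsilon$, Theorem 2 shows that this size is optimal in the worst case up to the factor $\log\log M$.

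## 6. Conclusions

The strength of a formulation and its behavior under an integrality tolerance are separate matters. Passing to the convex hull improves the first and leaves the worst-case leak unchanged, whereas a guard reduces the leak and leaves the relaxation unchanged. We have determined, up to a constant factor, how many integer variables this requires in the worst case, and we have seen that they can be shared among indicators. For disjunctions whose terms are at infinite Hausdorff distance, no convex formulation has bounded leak. This gives a mathematical reason for solvers to handle such constraints directly.

Our results concern the points that a solver may accept, and do not predict which point a particular run returns. They do not model rounding errors in the arithmetic, and they presume that presolve keeps the added integrality requirements. We have not optimized the constants or tested the constructions computationally. Two questions remain open: the exact coefficient of $K$ in Theorem 2, and whether the factor $\log\log M$ in Corollary 2 can be removed.

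## References

1. E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.
2. P. Belotti, P. Bonami, M. Fischetti, A. Lodi, M. Monaci, A. Nogales-Gómez, and D. Salvagnin. On handling indicator constraints in mixed integer programming. *Computational Optimization and Applications*, 65:545–566, 2016.
3. H. F. Blichfeldt. A new principle in the geometry of numbers, with some applications. *Transactions of the American Mathematical Society*, 15:227–235, 1914.
4. P. Bonami, A. Lodi, A. Tramontani, and S. Wiese. On mathematical programming with indicator constraints. *Mathematical Programming*, 151:191–223, 2015.
5. S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.
6. A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018.
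7. M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming*, 180:311–326, 2020.
8. W. Cook, T. Koch, D. E. Steffy, and K. Wolter. A hybrid branch-and-bound approach for exact rational mixed-integer programming. *Mathematical Programming Computation*, 5:305–344, 2013.
9. M. Fischetti. Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs. arXiv:2611.39046, 2026.
10. E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.
11. R. Hildebrand, R. Weismantel, and R. Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. In *Proceedings of SODA*, 2017.
12. R. Jeroslow and J. Lowe. Modelling with integer variables. *Mathematical Programming Studies*, 22:167–184, 1984.
13. A. Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
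14. E. Klotz. Identification, assessment, and correction of ill-conditioning and numerical instability in linear and integer programs. In *INFORMS TutORials in Operations Research*, pages 54–108, 2014.
15. T. Koch et al. MIPLIB 2010. *Mathematical Programming Computation*, 3:103–163, 2011.
16. M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.
17. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.
18. A. Neumaier and O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Mathematical Programming*, 99:283–296, 2004.
19. P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.
20. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.
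21. J. P. Vielma. Small and strong formulations for unions of convex sets from the Cayley embedding. *Mathematical Programming*, 177:21–53, 2019.
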